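\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{An All-or-Nothing Transition in Empirical Bayes Estimation of a Mean under Nonresponse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract}

We study nonparametric empirical Bayes estimation of a population mean from $n$ small strata. In each stratum $\kappa$ individuals are sampled, and the response probability may be related to the outcome rate. Strata with no respondents are counted. In general the mean is not identified. We let respondents also report a covariate with $S$ categories, independent of the outcome within a stratum, and we maximize the likelihood over all mixing distributions.

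Suppose the strata fall into $k$ unobserved classes. Each class has its own response probability and its own covariate distribution, the latter drawn uniformly from the simplex. For fixed $\kappa\ge4$ and $S\to\infty$ we find a transition at $k=S^{\kappa-1}$, up to logarithmic factors.

Below it, with probability tending to one, the mean is identified and every maximum likelihood estimator of it is $\sqrt n$-consistent, although the mixing distribution need not be identified. Above it, the identified interval tends to the one obtained without the covariate. The second statement assumes classes of equal size, whose other characteristics are i.i.d.\ and independent of their covariate distributions.

\section{Introduction}

Our aim is to determine when a nonparametric empirical Bayes estimator removes the bias caused by nonresponse. There are $n$ strata, and $\kappa$ individuals are sampled from each. A stratum has a latent parameter
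$$\theta=(\pi,p,q)\in\Theta=[0,1]\times[0,1]\times\Delta_S,$$
where $\Delta_S$ is the set of probability vectors on $S$ categories. Here $\pi$ is the response probability, $p$ is the rate of a binary outcome such as unemployment, and $q$ is the distribution of a categorical covariate. We call $q$ the {\it profile} of the stratum. We observe $Y=(N,X,W)$, where
\begin{equation}\label{eq:model}
N\sim {\rm Bin}(\kappa,\pi),\qquad X\mid N\sim{\rm Bin}(N,p),\qquad W\mid N\sim{\rm Mult}(N,q),
\end{equation}
and $X,W$ are independent given $(N,\theta)$. Thus both the outcome and the covariate are known for respondents only. Strata with $N=0$ are counted, which is the {\it censored} case.

The parameters of the $n$ strata are i.i.d.\ from an unknown $G$. The target is $\eta_G=E_G\,p$. It is estimated by $\eta_{\hat G}$, where $\hat G$ is a Generalized Maximum Likelihood Estimator (GMLE) in the sense of Kiefer and Wolfowitz (1956).

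For $S=1$ this is the stratified model of Greenshtein and Ritov (2022). They showed that $\eta_G$ is not identified in it, yet found $\eta_{\hat G}$ accurate in simulations. Greenshtein (2025) set out to explain how $\eta_{\hat G}$ can be consistent when $G$ cannot be estimated. That paper treats the truncated case, assuming that some sequence of GMLEs converges to $G$, and leaves the censored GMLE open. Its last section suggests, with no claim of consistency, that a covariate be treated as a further random variable with its own latent parameter. Model (\ref{eq:model}) follows this suggestion. Greenshtein and Ritov (2026) prove consistency for functionals that are identified throughout the model, which $\eta_G$ is not.

The following example shows how the mean can still be identified at a particular $G$.

\begin{example}\label{ex:first}
Put $z=\pi q$. The distribution of $Y$ determines the expectations of the monomials $p^lz^\alpha$ with $l\le|\alpha|\le\kappa$. The function $p$ is not among them. Suppose that a polynomial $\Psi(z)$ of degree at most $\kappa$ is nonnegative, equals $1$ at $z=0$, and vanishes on the support of $G$. Any $G'$ that gives $Y$ the same distribution has $E_{G'}\Psi=0$. Hence
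$$\eta_{G'}=E_{G'}\,p(1-\Psi)=E_G\,p(1-\Psi)=\eta_G .$$

$\bullet$ If $\pi$ takes two positive values $\pi_1,\pi_2$ and $\kappa=4$, take $\Psi=(1-\pi/\pi_1)^2(1-\pi/\pi_2)^2$. This covers the first simulation in Greenshtein (2025). Without a covariate, this construction handles only $\lfloor\kappa/2\rfloor$ response probabilities.

$\bullet$ If $z$ takes linearly independent values $z_1,\dots,z_k$ and $\kappa\ge2$, choose $a$ with $\ip{a}{z_i}=1$ for all $i$, and take $\Psi=(1-\ip az)^2$. The covariate now allows $S$ different response probabilities.
\end{example}

We ask how much heterogeneity in response a covariate can correct, and what it is worth beyond that point.

\bigskip
{\bf Basic Definitions}

Write $f_G(y)=\int f(y\mid\theta)\,dG(\theta)$. A {\bf GMLE} is any maximizer of $\prod_{j\le n}f_G(Y_j)$ over all distributions on $\Theta$. The {\bf identified interval} at $G$ is
$$\mathcal I(G)=\{\eta_{G'}:\ f_{G'}=f_G\},$$
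where $G'$ also ranges over all distributions on $\Theta$. For a distribution $\Gamma$ of $(\pi,p)$, let $\mathcal I_0(\Gamma)$ be the corresponding interval when only $(N,X)$ is observed.

\subsection{Identification by positivity: a brief review}

In a non-identifiable mixture model, a mixing distribution with few atoms may still be the only one that fits the data; see Lindsay (1995). Consider a mixture of $k$ multinomial distributions with $S$ categories and $\kappa$ trials. Vandermeulen and Scott (2019) call it {\it determined} if no other mixture, with any number of components, has the same marginal. They prove this for linearly independent components and $\kappa\ge4$. For components in general position and even $\kappa$, Vandermeulen and Saitenmacher (2022) prove it when $2k-2\le(S-1)(\kappa-1)$.

Sums of squares and moment matrices reach $k$ of order $S^{\lfloor\kappa/2\rfloor}$; see Curto and Fialkow (1996) and Kang and Yang (2026). They stop there, because no nonzero sum of squares of degree at most $\kappa$ vanishes at more points in general position. For the related problem of tensor nuclear norms, Kivva and Potechin (2020) construct exact certificates for $S^{\kappa/2}$ random components, up to logarithms. If competitors are restricted to $k$ components, generic identifiability holds up to the parameter count, which is of order $S^{\kappa-1}$ (Chiantini, Ottaviani and Vannieuwenhoven, 2017). That result does not apply to a GMLE, whose number of atoms is unrestricted.

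In survey sampling, Chang and Kott (2008) use variables known only for respondents, together with a parametric response model and calibration totals. We use neither of these.

\subsection{Overview of the results}

We assume that the strata fall into $k$ unobserved classes. The pair $(\pi,q)$ is constant within a class, while $p$ may vary freely. The profiles of the classes are independent and uniform on $\Delta_S$. These are assumptions on the truth, and the estimator does not use them. We fix $\kappa\ge4$ and let $S\to\infty$.

{\bf 1.} Let $k\le S^{\kappa-1}/(\log S)^C$. With probability tending to one, $\mathcal I(G)$ is a single point and every $\eta_{\hat G}$ is $\sqrt n$-consistent (Theorem \ref{thm:below}). This holds simultaneously for all class sizes, all positive response probabilities and all distributions of $p$. Four sampled individuals per stratum thus correct for nearly $S^3$ classes.

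{\bf 2.} Let $k\ge S^{\kappa-1}(\log S)^C$. Suppose the classes have equal size, and their other characteristics are i.i.d.\ from a fixed law, independently of the profiles. Then $\mathcal I(G)$ tends to the interval obtained by discarding the covariate (Theorem \ref{thm:above}).

Taking $\pi\equiv1$ shows that $S^{\kappa-1}$ is also, up to logarithms, the threshold at which a multinomial mixture with uniformly random components ceases to be determined.

Both results concern polynomials of degree $\kappa$ that are nonnegative on a simplex. Below the threshold, one of them vanishes at all $k$ random points. Above it, the average of each of them over these points is close to its integral, although $k$ may be far below the dimension of the space of polynomials.

{\bf Structure of the paper.} Section \ref{sec:crit} gives a criterion for consistency and lists the assumptions. Section \ref{sec:below} treats the range below the threshold, and Section \ref{sec:above} the range above it. Section \ref{sec:scope} discusses the scope of the results.

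\section{On the Consistency of $\eta_{\hat G}$}\label{sec:crit}

\subsection{A criterion}

Let $\mathcal Z=\{z\in\R^S:z\ge0,\ \sum_az_a\le1\}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\begin{lemma}\label{lem:crit}
Let $\Psi$ be a polynomial of degree at most $\kappa$, nonnegative on $\mathcal Z$, with $\Psi(0)=1$. Let $K$ be the sum of the absolute values of its coefficients. For all $G,G'$,
$$|\eta_{G'}-\eta_G|\le 2K\|f_{G'}-f_G\|_1+E_G\Psi(\pi q).$$
Moreover, the supremum of $\|f_{\hat G}-f_G\|_1$ over all GMLEs tends to $0$ almost surely, and its expectation is at most $\{8(2S+1)^\kappa/n\}^{1/2}$.
\end{lemma}

\begin{proof}
For $l\le|\alpha|\le\kappa$, the monomial $p^lz^\alpha$ is the probability that the first $|\alpha|$ sampled individuals respond with prescribed covariate values, and that the first $l$ have outcome $1$. By sufficiency it equals $E_\theta u(Y)$ for some $0\le u\le1$. So the expectations of $\Psi$ and of $p(1-\Psi)$ under $G$ and $G'$ differ by at most $K\|f_{G'}-f_G\|_1$. The first claim follows, since $0\le p-p(1-\Psi)\le\Psi$.

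Let $f_n$ be the empirical distribution of the $Y_j$. Every GMLE has ${\rm KL}(f_n\|f_{\hat G})\le{\rm KL}(f_n\|f_G)$. By Pinsker's inequality,
$$\|f_{\hat G}-f_G\|_1^2\le8\,{\rm KL}(f_n\|f_G)\le8\chi^2(f_n\|f_G).$$
The last divergence tends to $0$ almost surely. Its expectation is at most $1/n$ times the number of possible outcomes, and there are at most $(2S+1)^\kappa$ of these.
\end{proof}

\subsection{Assumptions and conventions}

\begin{Assumption}\label{as:1}
The number $\kappa\ge4$ is fixed, and
\begin{equation}\label{eq:G}
G=\sum_{i=1}^kw_i\;\delta_{\pi_i}\otimes M_i\otimes\delta_{q_i}.
\end{equation}
Here the $w_i$ are probability weights, $\pi_i\in(0,1]$, and $M_i$ is a distribution on $[0,1]$. The profiles $q_1,\dots,q_k$ are independent draws from the uniform distribution $\mathcal U$ on $\Delta_S$.
\end{Assumption}

Only the first $\kappa$ moments of $M_i$ affect $f_G$. So $G$ is not identified if some $M_i$ with $w_i>0$ has infinite support. The next assumption is used only above the threshold.

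\begin{Assumption}\label{as:2}
All $w_i$ equal $1/k$. The pairs $(\pi_i,M_i)$ are i.i.d.\ from a law that does not depend on $S$, and are independent of the profiles.
\end{Assumption}

The letter $c$ denotes positive constants that may change from line to line. Unless stated otherwise they depend only on $\kappa$. We write $a\prec b$ if $a\le(\log S)^cb$ for large $S$. An event holds {\it with overwhelming probability} (w.o.p.) if its complement has probability smaller than any power of $S$, uniformly in the indices involved. We may intersect polynomially many such events.

We represent $q_i=\gamma_i/\|\gamma_i\|_1$, where the $\gamma_{ia}$ are independent standard exponential variables. A polynomial $R$ of degree at most $m$ in such variables satisfies
\begin{equation}\label{eq:CW}
\|R\|_{L^r}\le(cr)^m\|R\|_{L^1},\qquad r\ge1,
\end{equation}
with an absolute constant $c$ (Carbery and Wright, 2001, for any log-concave measure). Taking $r=(\log S)^2$ gives $|R|\le(c\log S)^{2m}\|R\|_{L^2}$ w.o.p.

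\section{Convergence of $\eta_{\hat G}$ to $\eta_G$, below the Threshold}\label{sec:below}

\begin{theorem}\label{thm:below}
Under Assumption \ref{as:1} there is $C=C(\kappa)$ with the following property. If $k\le S^{\kappa-1}/(\log S)^C$, then w.o.p.\ the profiles are such that the following hold simultaneously for all $w_i$, $\pi_i$ and $M_i$.

i) $\mathcal I(G)=\{\eta_G\}$. Every $G'$ with $f_{G'}=f_G$ also gives $(\pi,q)$ the same distribution as $G$ does.

ii) For every sequence of GMLEs, $\eta_{\hat G}\to\eta_G$ almost surely as $n\to\infty$.

iii) Let $\pi_*=\min_i\pi_i$. If the data come from any distribution $G$ on $\Theta$, of the form (\ref{eq:G}) or not, then
$$E\sup_{\hat G}|\eta_{\hat G}-\eta_G|\le(S/\pi_*)^{c}\Big\{n^{-1/2}+E_G\min_i|\pi q-\pi_iq_i|^2\Big\}.$$
\end{theorem}

The second term in iii) vanishes under (\ref{eq:G}). We prove the theorem by constructing a polynomial for Lemma \ref{lem:crit}. A {\it form} is a homogeneous polynomial, of degree $\kappa$ unless stated otherwise.

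\subsection{Preparations}

Adding classes with $w_i=0$ and $\pi_i=1$ only strengthens the theorem. So let $k=\lfloor S^{\kappa-1}/(\log S)^C\rfloor$.

Put $B=\kappa+1$ and $T=\lceil(\log S)^2\rceil$. Let $d$ be the largest multiple of $TB^2$ not exceeding $S/2$. Split $\{1,\dots,d\}$ into $B$ equal {\it blocks}, and each block into $TB$ equal {\it cells}. A {\it group} is a block or a cell, and $x^u$ is the restriction of $x\in\R^d$ to the group $u$. Set
$$\eps=(k/d^{\kappa-1})^{1/4},\qquad\nu=d^{(\kappa-2)/2},\qquad\mbox{so that}\quad\sqrt{k/d}=\eps^2\nu .$$
The exponents hidden in $\prec$ will not depend on $C$. We choose $C$ last, so that every quantity shown to be $\prec\eps$ is $o(1)$.

For $z\in\R^S$ define
$$x(z)_a=S(2d)^{-1/2}(z_{2a-1}-z_{2a})\quad(a\le d),\qquad\sigma(z)=\sum_az_a .$$
For $z\ge0$ we have $\|x(z)\|_1\le2\sqrt d\,\sigma(z)$. Write $v=(x,\sigma)$, $x_i=x(q_i)$ and $v_i=(x_i,1)$. By (\ref{eq:CW}), w.o.p., for all $i$, $a$ and all groups $u$,
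\begin{equation}\label{eq:reg}
|x_{ia}|\le\lambda d^{-1/2}\ \mbox{ with }\lambda\prec1,\qquad\Big|\frac{d}{\#u}|x_i^u|^2-1\Big|\prec d^{-1/2}.
\end{equation}
We fix absolute values $|x_{ia}|$ that satisfy (\ref{eq:reg}). By exchangeability the signs are then independent and uniform. All probabilities in this section refer to the signs.

For a group $u$ put
$$\ell_i^u(x)=\ip{x_i^u}{x^u}/|x_i^u|^2 .$$
The denominator is nonrandom, and $\ell_i^u(x_i)=1$. By Hoeffding's inequality, w.o.p.,
\begin{equation}\label{eq:inc}
|\ip{x_i^u}{x_j^u}|\prec d^{-1/2}\qquad(i\ne j),
\end{equation}
also conditionally on one of the two vectors.

We use the matrix Chernoff inequality (Tropp, 2012). If $\Xi$ has independent rows in $\R^m$ of norm at most $b$, and $\mu=\|E\Xi^\top\Xi\|$, then $P(\|\Xi\|^2\ge t)\le m(e\mu/t)^{t/b^2}$ for $t\ge\mu$. Hence, for matrices of polynomial size,
\begin{equation}\label{eq:chern}
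\|\Xi\|\prec\|E\Xi^\top\Xi\|^{1/2}+b\qquad\mbox{w.o.p.}
\end{equation}
It suffices that the row bound hold w.o.p., since replacing long rows by zero decreases $E\Xi^\top\Xi$. In particular, let $A$ be a fixed matrix with rows $a_i$, and let $u_1,\dots,u_l$ be disjoint groups. Then w.o.p.
\begin{equation}\label{eq:KR}
\big\|(a_i\otimes x_i^{u_1}\otimes\dots\otimes x_i^{u_l})_{i\le k}\big\|\prec d^{-l/2}\|A\|+\max_i|a_i| .
\end{equation}

{\bf Two norms.} An {\it array} is a matrix $r$ with rows $r_1,\dots,r_k\in\R^{d+1}$. Put
$$\|r\|_*=\max\Big\{\max_i|r_i|,\ \frac{\|r\|}{\eps\nu}\Big\}.$$
Multiplying the rows by numbers in $[-1,1]$ does not increase this norm. By (\ref{eq:KR}), w.o.p.\ the array $(x_i^u)_i$ has operator norm $\prec\eps^2\nu$, and so $\|(x_i^u)_i\|_*\prec1$. An array whose rows have norm $\prec d^{-1/2}$ has $\|r\|_*\prec\eps$.

For a form $F$ on $\R^{d+1}$, with symmetric multilinear form $\tilde F$, let $\|F\|_\diamond$ be the least $K$ such that
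$$|\tilde F(\zeta_1,\dots,\zeta_\kappa)|\le K\sqrt{s/(d+1)}$$
for every $s\le d+1$ and all unit vectors with at most $s$ nonzero coordinates each. The case $s=d+1$ bounds $F$ and its derivatives on bounded sets. The smaller values of $s$ give
\begin{equation}\label{eq:l1}
|F(v)|\prec\|F\|_\diamond\,|v|^{\kappa-1}\|v\|_1/\sqrt d .
\end{equation}
To see this, rank the coordinates of $v$ by decreasing absolute value, and let $v^{(j)}$ keep those with rank in $[2^j,2^{j+1})$. Then $|v^{(j)}|\le2^{-j/2}\|v\|_1$. Expand $F(\sum_jv^{(j)})$ into $O((\log d)^\kappa)$ terms. In each term take $s=2^j$ for the largest $j$ present, and bound the other factors by $|v|$.

\subsection{Forms with prescribed gradients}

\begin{lemma}\label{lem:tail}
Let $u_1,\dots,u_{\kappa-1}$ be disjoint groups, and fix vectors with $|\zeta_s|\le1$. Fix $a\in\R^k$ with $\|a\|_\infty\le\rho$ and $|a|\le\nu\rho$, and let $1\le\tau\le2d(\log d)^2$. With probability at least $1-\kappa e^{-\tau}$,
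$$\Big|\sum_ia_i\prod_s\ip{x_i^{u_s}}{\zeta_s}\Big|\prec\rho\sqrt{\tau/d}.$$
\end{lemma}

\begin{proof}
The variables $\xi_i=\ip{x_i^{u_1}}{\zeta_1}$ are independent, bounded by $2$, and subgaussian with variance proxy $\lambda^2/d$. So $Ee^{t\xi_i^2}\le e^{2t\lambda^2/d}$ for $0\le t\le d/(4\lambda^2)$. Put $a_i'=a_i\xi_i$. By Markov's inequality, except with probability $e^{-\tau}$,
$$|a'|^2\le\frac{\lambda^2}{d}\big(2|a|^2+4\tau\|a\|_\infty^2\big),\qquad\|a'\|_\infty\le2\|a\|_\infty .$$
Absorb $\kappa-2$ of the factors in this way, conditioning on the earlier ones. The resulting coefficient vector has norm $\prec\rho$. Apply Hoeffding's inequality to the last factor.
\end{proof}

The next lemma bounds a sum of $k$ forms, one for each point, and the effect of each form on the other points.

\begin{lemma}\label{lem:cross}
Let $u_1,\dots,u_{\kappa-1}$ be disjoint groups. Let $r$ be an array that vanishes on them and is a function of the signs outside them. Put
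$$F_i(v)=\ip{r_i}{v}\prod_s\ell_i^{u_s}(x),\qquad e_j=\sum_{i\ne j}\nabla F_i(v_j).$$
Then w.o.p.\ $\|\sum_iF_i\|_\diamond\prec\|r\|_*$ and $\|e\|_*\prec\eps\|r\|_*$.
\end{lemma}

\begin{proof}
Condition on the signs outside the groups. Absorb the nonrandom factors $|x_i^{u_s}|^{-2}\prec1$ into $r_i$, and put $\rho=\|r\|_*$.

Fix $s\le d+1$. For each choice of $\kappa$ supports of size $s$, take $1/(2\kappa)$-nets of the corresponding unit spheres. This gives $e^{O(s\log d)}$ tuples in all. The supremum of a multilinear form is at most twice its maximum over these tuples. Lemma \ref{lem:tail}, with $a_i=\ip{r_i}{\zeta_0}$ and $\tau=s(\log d)^2$, now proves the first claim.

Outside the groups, the array $e$ equals $Hr$, where $H_{ji}=\prod_s\ip{x_i^{u_s}}{x_j^{u_s}}$ for $i\ne j$ and $H_{jj}=0$. Given $x_j$, the entries of row $j$ are independent and symmetric. Condition on their absolute values and apply Hoeffding's inequality in each coordinate. With (\ref{eq:inc}) this gives
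$$|(Hr)_j|^2\prec\sum_iH_{ji}^2|r_i|^2\prec\eps^4\rho^2 .$$
Let $Z$ have rows $\bigotimes_sx_i^{u_s}$. By (\ref{eq:KR}), $\|Z\|\prec1$. For disjoint sets $J,J'$ of rows, condition on $Z_{J'}$ and apply (\ref{eq:chern}) to $Z_JZ_{J'}^\top$. Its rows have norm $\prec\eps^2$. Its second moment matrix has norm at most $k(\lambda^2/d)^{\kappa-1}\|Z_{J'}\|^2\prec\eps^4$. So $\|Z_JZ_{J'}^\top\|\prec\eps^2$. Repeated halving of the index set writes $H$ as a sum of $\lceil\log_2k\rceil$ block diagonal matrices, whose blocks have such norms. Hence $\|H\|\prec\eps^2$, and $\|Hr\|_*\prec\eps^2\rho$.

On the group $u_1$, the array $e$ equals $DU$. Here $U$ has rows $x_i^{u_1}$, $D_{jj}=0$, and
$$D_{ji}=\ip{r_i}{v_j}\prod_{s\ge2}\ip{x_i^{u_s}}{x_j^{u_s}}\qquad(i\ne j).$$
The matrix $D$ is independent of $U$. By (\ref{eq:inc}), its rows have norm $\prec\|r\|/\nu\le\eps\rho$. Let $v_j'$ be $v_j$ with the groups deleted. Then $D$ is the off-diagonal part of $A_1A_2^\top$, where $A_1,A_2$ have the form (\ref{eq:KR}) with $l=\kappa-2$ and with $a_i=v_i'$ and $a_i=r_i$ respectively. Thus
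$$\|D\|\prec(\sqrt k/\nu+1)\rho\prec\sqrt d\,\rho\le\eps^2\nu\rho .$$
Given $D$, the entries of $DU$ are $\prec\eps\rho/\sqrt d$ by Hoeffding's inequality. So its rows have norm $\prec\eps\rho$, and its columns have norm $\prec\eps^3\nu\rho$. The columns are independent, and the sum of their second moment matrices is at most $\lambda^2DD^\top$. By (\ref{eq:chern}), $\|DU\|\prec\eps^2\nu\rho$. Hence $\|DU\|_*\prec\eps\rho$. The other groups are treated alike.
\end{proof}

Call an array {\it free} of a block if it vanishes on that block and is a function of the signs outside it. We match such an array by successive corrections, each of which uses new cells of that block. This adapts the golfing scheme of Gross (2011), with unused coordinates in place of unused observations.

\begin{lemma}\label{lem:interp}
i) If $r$ is free of a given block, then w.o.p.\ there is a form $F$ with $\nabla F(v_i)=r_i$ for all $i$, and $\|F\|_\diamond\prec\|r\|_*$.

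ii) W.o.p., for every array $r$ there is a form $F$ with $\nabla F(v_i)=r_i$ for all $i$, and $\|F\|_\diamond\le S^c\max_i|r_i|$.

In both parts, $F$ does not involve $\sigma$ if the last column of $r$ is zero.
\end{lemma}

\begin{proof}
Let $r$ be free of a block. Take $\kappa+1$ cells of that block, with linear forms $\ell_i^1,\dots,\ell_i^{\kappa+1}$, and put
$$F_i(v)=\ip{r_i}{v}\prod_{s<\kappa}\ell_i^s+\frac{\ip{r_i}{v_i}}{\kappa}\Big\{\sum_{t<\kappa}\prod_{s\ne t}\ell_i^s-(\kappa-1)\sum_{t\ge\kappa}\prod_{s\ne t}\ell_i^s\Big\}.$$
At $(1,\dots,1)$, the derivative of the expression in braces with respect to $\ell_i^s$ is $-\kappa$ for $s<\kappa$, and $0$ otherwise. Therefore $\nabla F_i(v_i)=r_i$.

Each of the $\kappa+2$ terms of $F_i$ is covered by Lemma \ref{lem:cross}. For a term in braces, we write one factor, together with the coefficient, as $\ip{r_i'}{v}$. Then $\|r'\|_*\prec\|r\|_*$. So $F=\sum_iF_i$ has $\|F\|_\diamond\prec\|r\|_*$. The residual array $(r_i-\nabla F(v_i))_i$ has norm $\prec\eps\|r\|_*$, which is at most $\|r\|_*/2$.

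The residual vanishes on the unused cells of the block and does not depend on their signs. We may therefore perform this step $T$ times. The sum of the $T$ forms has norm $\prec\|r\|_*$, and leaves a residual of norm at most $2^{-T}\|r\|_*$.

Apply this to each of the $k(d+1)$ arrays with one entry equal to $1$ and the others $0$. Each is free of some block. Extending linearly gives a map from arrays to forms, with norm at most $S^c$. In the entrywise maximum norm, its residual operator has norm at most $k(d+1)2^{-T}\le1/2$. Summing the Neumann series proves ii). Applying ii) to the last residual proves i). No step introduces $\sigma$ if the last column of $r$ is zero.
\end{proof}

\subsection{A nonnegative form that vanishes at the profiles}

Put $\bar x_i=x_i/|x_i|$. Let $\mathcal E=\{\bar x_i\}$ if $\kappa$ is odd, and $\mathcal E=\{\pm\bar x_i\}$ if $\kappa$ is even. Like Kivva and Potechin (2020), we start from a sum of one peak for each point, and then correct it.

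\begin{lemma}\label{lem:sphere}
W.o.p.\ there is a form $Q(x)$ with $\|Q\|_\diamond\prec1$ and $\nabla Q(x_i)=\kappa|x_i|^{\kappa-2}x_i$ for all $i$, such that
$$1-Q(x)\ge c\,\dist(x,\mathcal E)^2\qquad\mbox{whenever }|x|=1 .$$
\end{lemma}

\begin{proof}
Now let $\ell_i=(\ell_i^1,\dots,\ell_i^B)$ be the linear forms of the $B$ blocks. Put
$$\Phi(\ell)=\frac1B\sum_b\prod_{s\ne b}\ell^s,\qquad Q_0(x)=\sum_i\Phi(\ell_i(x)).$$
By Lemma \ref{lem:cross}, $\|Q_0\|_\diamond\prec1$. On block $s$, the gradient of the $j$th summand at $x_j$ is $(\kappa/B)x_j^s/|x_j^s|^2$. By (\ref{eq:reg}), it differs from the required value by $x_j^s$ times a nonrandom number of size $\prec d^{-1/2}$. The other summands contribute, for each $b$, an array that is free of block $b$ and has norm $\prec\eps$, by Lemma \ref{lem:cross}. The total error is thus a sum of $2B$ arrays of norm $\prec\eps$, each free of some block. Lemma \ref{lem:interp} gives $Q=Q_0+F$ with the required gradients and $\|F\|_\diamond\prec\eps$. By Euler's identity, $Q(\bar x_i)=1$.

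{\it Small terms.} Let $\chi(t)=\max\{-\eps,\min\{t,\eps\}\}$. For distinct blocks $a,b$, w.o.p.,
\begin{equation}\label{eq:clip}
\sup_{\max_s|x^s|\le1}\Big|\sum_i\chi(\ell_i^a(x))\prod_{s\ne a,b}\ell_i^s(x)\Big|\prec\eps .
\end{equation}
Indeed, condition on block $a$. The vector $(\chi(\ell_i^a(x)))_i$ has entries bounded by $\eps$, and its norm is $\prec\eps^2\nu$ for all such $x$. Apply Lemma \ref{lem:tail}, with $\tau=d(\log d)^2$, on a net of mesh $d^{-\kappa}$. The net has $e^{O(d\log d)}$ points, and the sum has Lipschitz constant $O(k)$. This proves (\ref{eq:clip}).

{\it Away from $\mathcal E$.} Let $|x|=1$, $m_i=|\ell_i(x)|^2/B$ and $I=\{i:\max_s|\ell_i^s(x)|>\eps\}$. By (\ref{eq:reg}), (\ref{eq:inc}) and Gershgorin's theorem, the sum of the $m_i$ over any set of at most $d^{1/4}$ indices is at most $1+o(1)$. Hence $\#I\le2B/\eps^2$, and $\sum_{i\in I}m_i\le1+o(1)$. The terms of (\ref{eq:clip}) with $i\in I$ therefore sum to $O(\eps)$. For $i\notin I$ the function $\chi$ has no effect. So, uniformly in $x$,
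$$Q(x)=\sum_{i\in I}\Phi(\ell_i(x))+o(1).$$
By Maclaurin's inequality, $|\Phi(\ell)|\le(|\ell|^2/B)^{\kappa/2}$. Moreover, $\Phi(\ell)=|\ell|^2/B=1$ only for $\ell=(1,\dots,1)$ and, when $\kappa$ is even, for its negative. It follows that
$$|Q(x)|\le\max_im_i^{\kappa/2-1}+o(1)\le1+o(1).$$
If $Q(x)$ is close to $1$, then one $m_i$ is close to $1$, the other terms contribute little, and $\Phi(\ell_i(x))$ is close to $1$. By compactness in $\R^B$, the vector $\ell_i(x)$ is then close to a case of equality. Since $\ip{x_i}{x}=\sum_s|x_i^s|^2\ell_i^s(x)$, the point $x$ is close to $\mathcal E$. Thus for each $\delta>0$ there is $\delta'>0$, depending only on $\delta$ and $\kappa$, such that $Q(x)\le1-\delta'$ when $\dist(x,\mathcal E)\ge\delta$ and $S$ is large.

{\it Near $\mathcal E$.} Let $\zeta\perp x_i$ be a unit vector. By (\ref{eq:reg}), $\sum_s\ell_i^s(\zeta)=o(1)$. The second derivative of the $i$th summand of $Q_0$ at $x_i$, in direction $\zeta$, is therefore
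$$\frac{\kappa-1}{B}\Big\{\Big(\sum_s\ell_i^s(\zeta)\Big)^2-\sum_s\ell_i^s(\zeta)^2\Big\}\le o(1).$$
The second derivative of the other summands is a bounded combination of the sums $\sum_{j\ne i}\prod_{s\ne b}\ell_j^s(x')$. Here $x'$ is $x_i$ with two blocks replaced by those of $\zeta$. Choose a block $a\ne b$ that is not replaced. By (\ref{eq:inc}), $|\ell_j^a(x')|\le\eps$ for $j\ne i$. So these sums are $o(1)$ by (\ref{eq:clip}). The second derivative of $F$ is also $o(1)$.

The higher derivatives of $Q$ are bounded, by polarization. Hence $Q(\bar x_i+t\zeta)\le1+o(1)t^2+O(|t|^3)$ for $|t|\le1$, whereas $|\bar x_i+t\zeta|^\kappa\ge1+\kappa t^2/2$. This proves the inequality within a fixed distance $\delta$ of $\bar x_i$, and by symmetry of $-\bar x_i$ when $\kappa$ is even. The previous step covers the rest of the sphere.
\end{proof}

For even $\kappa$, put $Lz=x(z)$ and $\mathcal T=\R$. For odd $\kappa$, put $Lz=(x(z),\sigma(z))$ and $\mathcal T=[0,\infty)$. A nonzero form of odd degree changes sign, so in the odd case the restriction to $z\ge0$ is essential. It enters through (\ref{eq:l1}).

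\begin{lemma}\label{lem:orthant}
W.o.p.\ there is a form $P$, with coefficients bounded by $S^c$, such that $\nabla P(Lq_i)=0$ for all $i$, and
$$P(Lz)\ge S^{-c}|Lz|^{\kappa-2}\min_i\dist(Lz,\mathcal T Lq_i)^2\qquad\mbox{for all }z\ge0 .$$
\end{lemma}

\begin{proof}
For even $\kappa$ take $P=|x|^\kappa-Q(x)$.

Let $\kappa=2m+1$, where $m\ge2$, and write $t=|x|^2$. By (\ref{eq:l1}) there is $c_0$ such that
\begin{equation}\label{eq:growth}
|Q(x)|+|F(x,1)|\le(\log S)^{c_0}(1+t)^m
\end{equation}
whenever $\|x\|_1\le2\sqrt d$ and $\|F\|_\diamond\le1$. Put $\Lambda=(\log S)^{c_0+1}$ and
$$h(t)=1+\tfrac\kappa2(t-1)+\Lambda\{t^m-1-m(t-1)\},\qquad\varphi(t)=h(t)-t^{\kappa/2}.$$
Then $\varphi(1)=\varphi'(1)=0$, and $2\le\varphi''\prec1$ on $[1/2,3/2]$. Let $t_i=|x_i|^2$. The form $P_0=\sigma^\kappa h(|x|^2/\sigma^2)-Q(x)$ has
$$\nabla P_0(v_i)=\big(2\varphi'(t_i)x_i,\ \kappa\varphi(t_i)-2t_i\varphi'(t_i)\big).$$
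These rows have norm $\prec d^{-1/2}$, and the $t_i$ are nonrandom. So the restriction of this array to one block, or to the last column, is free of some block and has norm $\prec\eps$. Lemma \ref{lem:interp} gives $F$ with the same gradients as $P_0$ and $\|F\|_\diamond=o(1)$. Put $P=P_0-F$. Then $\nabla P(v_i)=0$, and $P(v_i)=0$ by Euler's identity.

We claim that $P(x,1)\ge c\min_i|x-x_i|^2$ when $\|x\|_1\le2\sqrt d$. If $|t-1|\ge1/2$, then $h(t)\ge c\Lambda(1+t)^m$, and the claim follows from (\ref{eq:growth}).

Otherwise let $\bar x_i$ be the point of $\mathcal E$ nearest to $\bar x=x/|x|$, and write
$$P(x,1)=\{|x|^\kappa-Q(x)\}+\{\varphi(|x|^2)-F(x,1)\}.$$
The first term is at least $c|\bar x-\bar x_i|^2$. The second vanishes at $x_i$ together with its gradient, so it equals its Taylor remainder there. The remainder of $\varphi(|x|^2)$ is
$$\varphi(t)-\varphi(t_i)-\varphi'(t_i)(t-t_i)+\varphi'(t_i)|x-x_i|^2\ \ge\ (t-t_i)^2-o(1)|x-x_i|^2 .$$
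The remainder of $F$ is $o(1)|x-x_i|^2$. Since $|x-x_i|^2\le c\{(t-t_i)^2+|\bar x-\bar x_i|^2\}$, the claim follows.

The lemma now follows by homogeneity, because $|Lz|\le3\sqrt d\,\sigma(z)$ for $z\ge0$.
\end{proof}

\subsection{Arbitrary response probabilities}

The form $P$ vanishes along whole rays, so it says nothing about $\pi$. We add terms of lower degree to single out one point on each ray.

\begin{proposition}\label{prop:cert}
W.o.p.\ the following holds for all $\pi_1,\dots,\pi_k\in(0,1]$. Put $z_i=\pi_iq_i$. There is a polynomial $\Psi$ of degree at most $\kappa$, with $\Psi(0)=1$ and coefficients bounded by $(S/\pi_*)^c$, such that on $\mathcal Z$
$$c\min_i|z-z_i|^2\le\Psi(z)\le(S/\pi_*)^c\min_i|z-z_i|^2 .$$
\end{proposition}

\begin{proof}
We work on the events of Lemma \ref{lem:interp} ii) and Lemma \ref{lem:orthant}, which do not involve the $\pi_i$. The letter $K$ denotes quantities bounded by $(S/\pi_*)^c$.

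By homogeneity, we can prescribe the gradients of a form at the points $Lz_i$. Taking a partial derivative of such forms gives forms $g_i$ of degree $\kappa-1$ with $g_i(Lz_j)=1\{i=j\}$. Let $a_0\ge2$ be a constant, chosen below. Put $a_i=a_0+|z_i|^2$ and $b_i(z)=\kappa a_i+2\ip{z_i}{z-z_i}$. Choose a form $g_0$ of degree $\kappa$ with
$$\nabla g_0(Lz_j)=\sum_ib_i(z_j)\nabla g_i(Lz_j)\qquad\mbox{for all }j.$$
Euler's identity gives $g_0(Lz_j)=(\kappa-1)a_j$. Therefore
$$\Psi_0(z)=a_0+|z|^2-\sum_ib_i(z)g_i(Lz)+g_0(Lz)$$
vanishes at every $z_j$ together with its gradient. Its coefficients are bounded by $K$.

Let $Z_j=\{z\in\R^S:Lz\in\mathcal TLz_j\}$, a closed convex cone. If $Lz=tLz_j$, then
$$\Psi_0(z)=a_j\varpi(t)+2(1-t^{\kappa-1})\ip{z_j}{z-z_j}+|z-z_j|^2,$$
where $\varpi(t)=1-\kappa t^{\kappa-1}+(\kappa-1)t^\kappa$. On $\mathcal T$ the function $\varpi$ is positive except for a zero of order two at $t=1$, and it grows like $|t|^\kappa$. So we can choose $a_0$, depending only on $\kappa$, such that
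$$a_0\varpi(t)\ge\min\{2(1-t^{\kappa-1})^2,\ 4|1-t^{\kappa-1}|\}\qquad(t\in\mathcal T).$$
Then $\Psi_0(z)\ge|z-z_j|^2/2$ for all $z\in Z_j$ with $|z|\le1$.

Let $z\in\mathcal Z$. If $|Lz|\le1/K$ for a suitable $K$, then $\Psi_0(z)\ge a_0-1\ge1$. Otherwise let $z'$ be the point of $\bigcup_jZ_j$ nearest to $z$, say $z'\in Z_j$, and put $s=|z-z'|$. Then $|z'|\le1$. The rows of $L$ are orthogonal and have norm at least $1$, so Lemma \ref{lem:orthant} gives $P(Lz)\ge s^2/K$. Since $\nabla\Psi_0(z_j)=0$,
$$\Psi_0(z)\ge\Psi_0(z')-Ks(|z'-z_j|+s)\ge\tfrac14|z'-z_j|^2-(K^2+K)s^2 .$$
Hence, for a large enough $K'\le(S/\pi_*)^c$, we have $\Psi_0(z)+K'P(Lz)\ge\frac18\min_j|z-z_j|^2$ on $\mathcal Z$. Take $\Psi=\{\Psi_0+K'P(Lz)\}/a_0$. The upper bound holds because $\Psi$ and its gradient vanish at every $z_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:below}]
Lemma \ref{lem:crit}, applied with the polynomial of Proposition \ref{prop:cert}, gives ii), iii) and $\mathcal I(G)=\{\eta_G\}$. If $f_{G'}=f_G$, then $E_{G'}\Psi=0$. So under $G'$ the vector $\pi q$ takes only the values $z_i$, and each of these determines $(\pi,q)$. The probability of $z_i$ is $E_{G'}g_i(Lz)=E_Gg_i(Lz)=w_i$.
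\end{proof}

\section{The Identified Interval above the Threshold}\label{sec:above}

Under Assumption \ref{as:2}, let $\Gamma=E(\delta_{\pi_1}\otimes M_1)$. This is the distribution of $(\pi,p)$ in the super-population from which the classes are drawn. Convergence of intervals means convergence of their endpoints.

\begin{theorem}\label{thm:above}
Under Assumptions \ref{as:1} and \ref{as:2} there is $C=C(\kappa)$ with the following property. Let $S\to\infty$ with $k\ge S^{\kappa-1}(\log S)^C$.

i) There are random $\beta\in[0,1]$ and distributions $G^*$ on $\Theta$ such that $\beta\to0$ in probability and
$$f_G=(1-\beta)f_{\Gamma\otimes\mathcal U}+\beta f_{G^*}.$$

ii) $\mathcal I(G)\to\mathcal I_0(\Gamma)$ in probability.

iii) Suppose that $\Gamma$ has a Lebesgue density. Then $\mathcal I_0(\Gamma)$ has positive length. With probability tending to one, $G$ is such that the set of values $\eta_{\hat G}$ over all GMLEs converges to $\mathcal I(G)$, almost surely as $n\to\infty$.
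\end{theorem}

By i), the data are matched exactly by a population in which, for almost all strata, the profile is independent of $(\pi,p)$. The classes cannot be recovered from any number of strata.

\subsection{Averages of nonnegative polynomials}

The polynomials of degree $\kappa$ form a space of dimension of order $S^\kappa$. We show that for the nonnegative ones, a uniform law of large numbers holds with about $S^{\kappa-1}$ points. A gain of the same size appears in the volume estimate of Blekherman (2006) for nonnegative forms. The proof adapts a device from constraint satisfaction (Barak et al., 2015): split the coordinates at random, bias one part according to the other, and isolate the term that is linear in the bias.

\begin{proposition}\label{prop:sample}
Let $\omega$ have a fixed distribution, and let $\mathcal F$ be a fixed finite-dimensional space of bounded functions of $\omega$. Let $\gamma\in\R^S$ have independent standard exponential coordinates, independent of $\omega$. Let $\mathcal P$ be the set of polynomials $P(\omega,\gamma)$ of degree at most $\kappa$ in $\gamma$, with coefficients in $\mathcal F$, such that $P\ge0$ almost surely and $EP=1$. If $\kappa\ge4$, $k\ge S^{\kappa-1}$, and the $(\omega_i,\gamma_i)$ are independent copies of $(\omega,\gamma)$, then for large $S$
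$$E\sup_{P\in\mathcal P}\Big|\frac1k\sum_{i=1}^kP(\omega_i,\gamma_i)-1\Big|\le c\,(\log S)^{4\kappa}\sqrt{S^{\kappa-1}/k}.$$
Here and in the proof, $c$ may also depend on $\mathcal F$ and on the law of $\omega$.
\end{proposition}

\begin{proof}
Put $m=S^{\kappa-1}$, $\lambda=(\log S)^{4\kappa}$, $\bar\gamma_a=\gamma_a-1$ and $\bar\gamma^A=\prod_{a\in A}\bar\gamma_a$.

{\it Step 1: reduction to the multilinear terms of degree $\kappa$.} For $P\in\mathcal P$, the function $E(P\mid\omega)$ is a nonnegative element of $\mathcal F$ with mean $1$. It is therefore bounded by $c$ almost surely. By (\ref{eq:CW}), $\|P\|_{L^2}\le c$.

Expand $P$ in the orthonormal basis formed from an orthonormal basis of $\mathcal F$ and products of Laguerre polynomials. All but $O(m)$ of the basis functions have the form $\phi(\omega)\bar\gamma^A$ with $\#A=\kappa$. By Cauchy--Schwarz, the $O(m)$ others contribute at most $c\sqrt{m/k}$.

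Fix a basis function $\phi$ of $\mathcal F$, and put
$$g_A=k^{-1/2}\sum_i\phi(\omega_i)\bar\gamma_i^A,\qquad\mathcal N(g)=\sup_R\Big|\sum_{\#A=\kappa}g_A\,E(R\bar\gamma^A)\Big| .$$
The supremum is over polynomials $R(\gamma)$ of degree at most $\kappa$ that are nonnegative on the positive orthant and have $ER=1$. Apply this definition to $P(\omega,\cdot)$ and integrate over $\omega$. The terms with this $\phi$ then contribute at most $ck^{-1/2}\mathcal N(g)$. It remains to prove that $E\mathcal N(g)\le c\lambda\sqrt m$.

For $J\subseteq\{1,\dots,S\}$ let $g^J_A=g_A1\{\#(A\cap J)=1\}$. The average of $g^J$ over all $J$ is $\kappa2^{-\kappa}g$, and $\mathcal N$ is a seminorm. So it suffices to bound $E\mathcal N(g^J)$ for each fixed $J$.

{\it Step 2: biasing the coordinates in $J$.} Let $\xi$ and $\xi_i$ be the coordinates of $\gamma$ and $\gamma_i$ outside $J$. Define
$$e(\xi,\xi')=m^{-1/2}\sum_{A\cap J=\emptyset,\ \#A=\kappa-1}\bar\xi^A\,\bar\xi'^{A},\qquad
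\mu_a(\xi)=k^{-1/2}\sum_i\phi(\omega_i)\bar\gamma_{ia}\,e(\xi_i,\xi)\quad(a\in J).$$
Then $\|e\|_{L^2}\le1$. Given the $\omega_i$, each $\mu_a$ is a polynomial of degree at most $2\kappa-1$ in exponential variables, with $L^2$ norm at most $c$. By (\ref{eq:CW}), the event $\Omega=\{\max_a|\mu_a(\xi)|\le\lambda\}$ holds w.o.p., jointly in $\xi$ and the sample.

Let $\psi(t)=1-2e^{-t}$. Then $|\psi|\le1$ on $[0,\infty)$, $E\psi(\gamma_a)=0$ and $E\psi(\gamma_a)\bar\gamma_a=1/2$. Hold the sample fixed. For $R$ as above, write
$$E\Big[R\prod_{a\in J}\{1+t\mu_a(\xi)\psi(\gamma_a)\}\,\Big|\,\xi\Big]=\sum_{j=0}^\kappa t^jF_j(\xi),\qquad F_j=\sum_{A\subseteq J,\ \#A=j}\mu^AR_A ,$$
where $R_A(\xi)=E[R\prod_{a\in A}\psi(\gamma_a)\mid\xi]$. Only monomials that contain every $\gamma_a$, $a\in A$, contribute to $R_A$. So $R_A$ has degree at most $\kappa-\#A$. By Bessel's inequality and (\ref{eq:CW}), $\sum_A\|R_A\|_{L^2}^2\le c$. The only Laguerre product of degree at most $\kappa$ that involves $\kappa$ given coordinates is the multilinear one. Consequently,
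$$E_\xi F_0=1,\qquad E_\xi F_1=\frac1{2\sqrt m}\sum_{\#A=\kappa}g_A^J\,E(R\bar\gamma^A).$$

On $\Omega$, the polynomial $\sum_j(t/\lambda)^jF_j$ is nonnegative for $|t|\le1$. By equivalence of norms, the absolute value of its linear coefficient is at most $c$ times its integral over $[-1,1]$. That integral contains only the terms with even $j$. Taking the expectation over $\xi$ gives
\begin{equation}\label{eq:even}
|E_\xi F_1|\le c\lambda\sum_{j\ {\rm even}}|E_\xi F_j|+c\lambda\sum_jE_\xi\,|F_j|1_{\Omega^c}.
\end{equation}
By Cauchy--Schwarz, $E_\xi|F_j|1_{\Omega^c}\le c\{E_\xi|\mu|^{2j}1_{\Omega^c}\}^{1/2}$. This bound does not depend on $R$, and its expectation over the sample is $o(1)$.

{\it Step 3: the even terms.} Let $j\ge2$. Let $K_j(\xi,\xi')$ be the kernel of the orthogonal projection onto polynomials in $\xi$ of degree at most $\kappa-j$, where $\xi'$ is an independent copy of $\xi$. Then $EK_j^2\le cS^{\kappa-j}$. By Cauchy--Schwarz,
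$$\sup_R|E_\xi F_j|^2\le c\sum_{A\subseteq J,\ \#A=j}E_{\xi,\xi'}\big[\mu^A(\xi)\mu^A(\xi')K_j(\xi,\xi')\big].$$
Given the $\omega_i$, the $\xi_i$, $\xi$ and $\xi'$, the products $\mu_a(\xi)\mu_a(\xi')$ are independent over $a\in J$. Each has conditional mean
$$\rho=\frac1k\sum_i\phi(\omega_i)^2e(\xi_i,\xi)e(\xi_i,\xi').$$
Given only the $\omega_i$, $\xi$ and $\xi'$, the summands of $\rho$ are independent, with means $\phi(\omega_i)^2m^{-1/2}e(\xi,\xi')$. So, given the $\omega_i$, we have $E\rho^2\le c(1/m+1/k)\le c/m$. By (\ref{eq:CW}), $E\rho^{2j}\le cm^{-j}$. Therefore
$$E\sup_R|E_\xi F_j|^2\le cS^j\,E|\rho^jK_j|\le cS^jm^{-j/2}S^{(\kappa-j)/2}=cS^{\{\kappa-j(\kappa-2)\}/2}.$$
The exponent is at most $0$, because $j\ge2$ and $\kappa\ge4$. Substituting in (\ref{eq:even}) gives $E\mathcal N(g^J)\le c\lambda\sqrt m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:above}}

\begin{proof}
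i) Let $\mathcal V$ be the span of the functions $f(y\mid\cdot)$, and put $\bar G=\Gamma\otimes\mathcal U$. Let $\beta$ be the least number in $[0,1]$ such that
\begin{equation}\label{eq:dom}
E_Gu\ge(1-\beta)E_{\bar G}u\qquad\mbox{for all }u\in\mathcal V\mbox{ with }u\ge0\mbox{ on }\Theta .
\end{equation}
We show that $E\beta\to0$ when $C>8\kappa$. Let $k_0=\lceil S^{\kappa-1}(\log S)^C\rceil$. If the classes are split into batches, $\beta$ is at most the weighted average of its values for the batches. So we may assume $k_0\le k\le2k_0$.

Take $\omega=(\pi,M)$, and let $\mathcal F$ be spanned by the functions $\pi^j\int p^l\,dM$ with $j,l\le\kappa$. For $u$ as in (\ref{eq:dom}), put
$$P(\omega,\gamma)=\|\gamma\|_1^\kappa\int u(\pi,p,\gamma/\|\gamma\|_1)\,dM(p).$$
On the positive orthant this is a nonnegative polynomial of degree at most $\kappa$ in $\gamma$, with coefficients in $\mathcal F$. Since $\|\gamma\|_1$ is independent of $\gamma/\|\gamma\|_1$, we have $EP\ge S^\kappa E_{\bar G}u$. Also $\max_i\|\gamma_i\|_1\le(1+o(1))S$ w.o.p., and on that event
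$$E_Gu\ge(1-o(1))\,S^{-\kappa}\,\frac1k\sum_iP(\omega_i,\gamma_i).$$
Proposition \ref{prop:sample} now gives $\beta\to0$ in probability, and hence in mean.

The convex cone generated by the vectors $f(\cdot\mid\theta)$ is closed, since $\Theta$ is compact. By (\ref{eq:dom}) and the separation theorem, it contains $f_G-(1-\beta)f_{\bar G}$. This vector has total mass $\beta$, so it equals $\beta f_{G^*}$ for some $G^*$.

ii) Let $\Gamma'$ give $(N,X)$ the same distribution as $\Gamma$ does. By (\ref{eq:model}), $f_{\Gamma'\otimes\mathcal U}=f_{\bar G}$. So $G'=(1-\beta)\Gamma'\otimes\mathcal U+\beta G^*$ has $f_{G'}=f_G$, and $|\eta_{G'}-E_{\Gamma'}p|\le\beta$. Thus every point of $\mathcal I_0(\Gamma)$ is within $\beta$ of $\mathcal I(G)$.

Conversely, $\mathcal I(G)\subseteq\mathcal I_0(\Gamma_k)$, where $\Gamma_k$ is the distribution of $(\pi,p)$ under $G$. By the law of large numbers, the distribution of $(N,X)$ under $\Gamma_k$ tends in probability to that under $\Gamma$. The distributions on $[0,1]^2$ form a weakly compact set. Hence $\mathcal I_0(\Gamma_k)$ lies in any given neighborhood of $\mathcal I_0(\Gamma)$ with probability tending to one.

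iii) Let $b$ be the residual of $p$ after projection in $L^2(\Gamma)$ on the monomials $\pi^jp^l$, $l\le j\le\kappa$. It is a nonzero polynomial, so $E_\Gamma b^2>0$. For small $t$, the distributions $(1+tb)\,d\Gamma$ give $(N,X)$ the same law, and their means are $E_\Gamma p+tE_\Gamma b^2$. So $\mathcal I_0(\Gamma)$ has positive length; compare Greenshtein and Ritov (2022, Section 3.1.2).

The functions $f(y\mid\cdot)$ are linearly independent polynomials, so no nontrivial combination of them vanishes $\bar G$-almost everywhere. Hence the set of all mixtures has no supporting hyperplane at $f_{\bar G}$, and contains all probability vectors near it. When $\beta<1$, the same holds at $f_G$ by i). Almost surely, for large $n$, the empirical distribution can then be written as $(1-t_n)f_G+t_nf_{G_n}$ with $t_n\to0$. For any $G'$ with $f_{G'}=f_G$, the distribution $(1-t_n)G'+t_nG_n$ is a GMLE. So every point of $\mathcal I(G)$ is a limit of GMLE values. By Lemma \ref{lem:crit} and compactness, there are no other limit points.
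\end{proof}

\section{Remarks on the Scope of the Results}\label{sec:scope}

Proposition \ref{prop:cert} fails for $\kappa=3$. A cubic that is nonnegative on $\mathcal Z$ and has two interior zeros vanishes on the line through them. If its interior zeros affinely span $\R^S$, its Hessian at one of them is therefore zero, and nonnegativity forces the cubic to vanish identically. For $\kappa=2,3$, Example \ref{ex:first} still identifies the mean when $k\le S$. We do not locate a transition in these two cases.

The theorems are asymptotic in $S$, and leave a window of logarithmic factors around $S^{\kappa-1}$. The power of $S$ in Theorem \ref{thm:below} iii) is not optimized, so that bound should not be read as a guide to sample size. The results concern exact maximizers of the likelihood, and we make no claim about the cost of computing them.

The second simulation in Greenshtein (2025) has a continuous $G$ and no covariate. Its mean is not identified, by the argument for Theorem \ref{thm:above} iii). Our results do not explain the accuracy reported there.

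\bigskip
{\bf\Large References:}

\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.4em}}
\item Barak, B., Moitra, A., O'Donnell, R., Raghavendra, P., Regev, O., Steurer, D., Trevisan, L., Vijayaraghavan, A., Witmer, D. and Wright, J. (2015). Beating the random assignment on constraint satisfaction problems of bounded degree. {\it APPROX/RANDOM 2015}, 110--123.
\item Blekherman, G. (2006). There are significantly more nonnegative polynomials than sums of squares. {\it Israel J. Math.} 153, 355--380.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. {\it Math. Res. Lett.} 8, 233--248.
\item Chang, T. and Kott, P. S. (2008). Using calibration weighting to adjust for nonresponse under a plausible model. {\it Biometrika} 95, 555--571.
\item Chiantini, L., Ottaviani, G. and Vannieuwenhoven, N. (2017). On generic identifiability of symmetric tensors of subgeneric rank. {\it Trans. Amer. Math. Soc.} 369, 4021--4042.
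\item Curto, R. E. and Fialkow, L. A. (1996). Solution of the truncated complex moment problem for flat data. {\it Mem. Amer. Math. Soc.} 119, no.~568.
\item Greenshtein, E. (2025). Consistent empirical Bayes estimation of the mean of a mixing distribution with applications to treatment of nonresponse. arXiv preprint, November 2025.
\item Greenshtein, E. and Ritov, Y. (2022). Generalized maximum likelihood estimation of the mean of parameters of mixtures. With applications to sampling and to observational studies. {\it Electron. J. Stat.} 16, 5934--5954.
\item Greenshtein, E. and Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.
\item Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. {\it IEEE Trans. Inform. Theory} 57, 1548--1566.
\item Kang, S. and Yang, H. (2026). Simplicial regularizability of the pseudo-moment cone and Carath\'eodory-type atomic decomposition of moment matrices. arXiv:2605.06854.
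\item Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. {\it Ann. Math. Statist.} 27, 887--906.
\item Kivva, B. and Potechin, A. (2020). Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv:2011.09416.
\item Lindsay, B. G. (1995). {\it Mixture Models: Theory, Geometry and Applications.} IMS, Hayward, CA.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} 12, 389--434.
\item Vandermeulen, R. A. and Saitenmacher, R. (2022). Generalized identifiability bounds for mixture models with grouped samples. arXiv:2207.11164.
\item Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. {\it Ann. Statist.} 47, 2704--2733.
\end{list}

\end{document}
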